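# Approximate Minty solutions and equilibria: short proofs along segments

Claude

*Autonomous unpublished manuscript*

**Abstract** Bigi, Lampariello, Sagratella and Sasso proved that an ε-solution to the Minty variational inequality of a differentiable game is an $(\varepsilon/\bar\lambda)$-equilibrium, provided that the mean-value parameters of the players' costs can be chosen no smaller than $\bar\lambda>0$. We prove this theorem in one line from the chain rule, under a weaker, one-sided assumption. The proof condenses the original one and shares its idea. Working along segments also shortens the longer proofs of their other relations between inexact problems, and corrects two of these relations for large ε. For Lipschitz operators on bounded sets and small ε, the mean-value assumption can be dropped at the price of a sharp logarithmic factor.

**Keywords** Minty variational inequalities · Approximate equilibria · Mean-value theorem · Natural map

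**Mathematics Subject Classification** 90C33 · 91A10 · 49J40

## 1 Introduction

An algorithm for a Nash Equilibrium Problem (NEP) often certifies its output through a different problem: a Variational Inequality (VI), a Minty Variational Inequality (MVI) or a Natural Map problem (NM). Bigi et al. (2023) estimated the accuracy that is lost in passing between these problems. Their Theorem 3.5, which is our main subject, leads from inexact MVIs to inexact NEPs under a condition on mean-value points and with no convexity of the costs.

Testing a variational inequality along a segment goes back to Minty (1962). Exact Minty solutions are known to be minimizers (Crespi et al. 2004) and, in games, equilibria (Cavazzuti et al. 2002; see also Calderón and Cotrina 2023, Sect. 4.2, and Huang and Zhang 2023, Sect. 2.3). The rescaling we use is standard in this literature and appears, for instance, in the proof of Theorem 2.10 of Huang and Zhang (2023). Inexact VIs and MVIs were compared by Lignola and Morgan (1994). Related approximations have recently been studied for multi-leader games (Lignola and Morgan 2026) and mean-field equilibria (Bayraktar et al. 2026).

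The only earlier proof of the theorem that we know is the original one, and it is already short. Ours skips the intermediate Minty inequality for each player, but uses the same test point. For the theorem alone, we therefore obtain a shorter proof of a stronger statement, and we fall short of a conceptually different proof. The savings are larger in the accompanying results:

- The application to quadratic games needs no matrix computations, case distinction or external theorem.
- The passages from MVI to VI and from MVI to NM, for Lipschitz operators, come from one inequality instead of two separate arguments.
- The passage from NEP to VI, for Lipschitz operators on bounded sets, needs neither a detour through MVI nor convex costs.

Section 2 introduces the exact problems and the notation for segments. Section 3 proves the theorem, and then all the other inexact relations of Bigi et al. (2023), two of them in corrected form. We use only elementary calculus, the gradient inequality for convex functions and the characterization of the projection.

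## 2 The exact case

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, with Euclidean projection $P_X$, and let $F:X\to\mathbb R^n$ be continuous. Each of the following problems asks for a point $\bar x\in X$ with the stated property:

$$F(\bar x)^T(x-\bar x)\ge0\quad\forall x\in X,\tag{VI}$$

$$F(x)^T(x-\bar x)\ge0\quad\forall x\in X,\tag{MVI}$$

$$\|\bar x-P_X(\bar x-F(\bar x))\|\le0.\tag{NM}$$

In a game, $X=X_1\times\dots\times X_N$, player $\nu$ has a continuously differentiable cost $\theta_\nu$, and

$$F(x)=\big[\nabla_{x^\nu}\theta_\nu(x)\big]_{\nu=1}^N.\tag{1}$$

A *deviation* of player $\nu$ from $\bar x$ is a point $y=(x^\nu,\bar x^{-\nu})$ with $x^\nu\in X_\nu$. The equilibrium condition is

$$\theta_\nu(y)-\theta_\nu(\bar x)\ge0\quad\text{for every $\nu$ and every deviation $y$ of player $\nu$}.\tag{NEP}$$

Given $\bar x,y\in X$ and $t\in[0,1]$, we write

$$x_t\triangleq\bar x+t(y-\bar x)\in X,\qquad g(t)\triangleq F(x_t)^T(y-\bar x).$$

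If $y$ is a deviation of player $\nu$, we also write $\varphi(t)\triangleq\theta_\nu(x_t)$. Since $y-\bar x$ then vanishes outside block $\nu$, the chain rule gives $\varphi'=g$. Hence

$$t\,\varphi'(t)=F(x_t)^T(x_t-\bar x).\tag{2}$$

The known exact result (Cavazzuti et al. 2002) can be read off this identity.

**Proposition 2.1** (MVI $\longrightarrow$ NEP) *Let $F$ be as in* (1). *Every solution to* (MVI) *solves* (NEP).

*Proof* By (2), along any deviation we have $\varphi'\ge0$ on $(0,1]$, so $\varphi(1)\ge\varphi(0)$. □

## 3 The inexact case

Let $\varepsilon\ge0$. Replacing the right-hand side $0$ by $-\varepsilon$ in (VI), (MVI) and (NEP), and by $\varepsilon$ in (NM), defines (ε-VI), (ε-MVI), (ε-NEP) and (ε-NM).

**Theorem 3.1** *Let $F$ be as in* (1), *let $\bar x$ solve* (ε-MVI), *and let $\bar\lambda_1,\dots,\bar\lambda_N>0$. Suppose that, for every $\nu$ and every deviation $y$ of player $\nu$ from $\bar x$,*

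$$\varphi(1)-\varphi(0)\ge\varphi'(\lambda)\quad\text{for some }\lambda\in[\bar\lambda_\nu,1].\tag{3}$$

*Then player $\nu$ gains at most $\varepsilon/\bar\lambda_\nu$ by deviating. In particular, $\bar x$ solves* ($(\varepsilon/\min_\mu\bar\lambda_\mu)$-NEP).

*Proof* By (3), (2) and (ε-MVI) at the point $x_\lambda\in X$,

$$\theta_\nu(y)-\theta_\nu(\bar x)\ \ge\ \varphi'(\lambda)\ =\ \frac{F(x_\lambda)^T(x_\lambda-\bar x)}{\lambda}\ \ge\ -\frac{\varepsilon}{\bar\lambda_\nu}.\qquad\square$$

**Remark 1** Theorem 3.5 of Bigi et al. (2023) draws the last conclusion from a stronger assumption: (3) is required with equality, with $\lambda<1$, and at every $\bar x\in X$. It is thus contained in Theorem 3.1, with the same constant. The one-sided form also covers all costs that are concave in the player's own variable, with $\bar\lambda_\nu=1$.

**Proposition 3.2** (ε-MVI $\xrightarrow{\text{quad}}$ 2ε-NEP) *Let $F$ be as in* (1), *with each $\theta_\nu$ quadratic in $x^\nu$. Every solution to* (ε-MVI) *solves* (2ε-NEP).

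*Proof* Here $\varphi(t)=at^2+bt+c$, so $\varphi(1)-\varphi(0)=a+b=\varphi'(1/2)$. Apply Theorem 3.1 with $\bar\lambda_\nu=1/2$. □

This is Proposition 3.6 of Bigi et al. (2023). Its original proof computes the coefficients of $\varphi$, separates two cases and invokes Hiriart-Urruty (2021).

The theorem and its application are now proved, and we turn to the other relations. For bounded $X$, let $D_X$ be its diameter, let $\overline F_X\triangleq\max_{x\in X}\|F(x)\|$ and, in a game, let $D\triangleq\max_\nu D_{X_\nu}$. For $K\ge0$, set

$$\omega(\varepsilon,K)\triangleq\inf_{0<t\le1}\Big(\frac\varepsilon t+Kt\Big)=\begin{cases}2\sqrt{K\varepsilon}&\text{if }\varepsilon\le K,\\ \varepsilon+K&\text{if }\varepsilon\ge K.\end{cases}$$

We need three observations. First, if $\bar x$ solves (ε-MVI), testing at $x_t$ gives

$$g(t)\ge-\varepsilon/t\qquad\forall y\in X,\ t\in(0,1].\tag{4}$$

Second, if $F$ is $L$-Lipschitz on $X$, the Cauchy–Schwarz inequality gives

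$$|g(t)-g(s)|\le L\|y-\bar x\|^2\,|t-s|.\tag{5}$$

Third, put $z\triangleq P_X(\bar x-F(\bar x))$ and $r\triangleq\|\bar x-z\|$. The characterization of the projection and its special case $x=\bar x$ are

$$F(\bar x)^T(z-x)\le(z-\bar x)^T(x-z)\quad\forall x\in X,\qquad r^2\le F(\bar x)^T(\bar x-z).\tag{6}$$

**Proposition 3.3** (inexact MVI $\xrightarrow{\text{Lips}}$ inexact VI, NM) *Let $F$ be $L$-Lipschitz on $X$ and let $\bar x$ solve* (ε-MVI).

(i) *If $X$ is bounded, then $\bar x$ solves* ($\omega(\varepsilon,LD_X^2)$-VI).

(ii) *If $L<1$, then $\bar x$ solves* ($\sqrt{\varepsilon/(1-L)}$-NM). *If $L\ge1/2$, it solves* ($2\sqrt{L\varepsilon}$-NM).

*Proof* By (4) and (5), for all $y\in X$ and $t\in(0,1]$,

$$F(\bar x)^T(\bar x-y)=-g(0)\le\frac\varepsilon t+tL\|y-\bar x\|^2.$$

Bounding $\|y-\bar x\|$ by $D_X$ and taking the infimum over $t$ proves (i). With $y=z$, the same inequality and (6) give $t(1-tL)r^2\le\varepsilon$. The choices $t=1$ and $t=1/(2L)$ prove (ii). □

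Part (ii) contains Proposition 3.7 of Bigi et al. (2023) and gives a bound of order $\sqrt\varepsilon$ for every $L$. The next proof is the classical descent lemma, applied to each player.

**Proposition 3.4** (inexact NEP $\xrightarrow{\text{Lips, bound}}$ inexact VI) *Let $F$ be as in* (1) *and $L$-Lipschitz on the bounded set $X$. Every solution to* (ε-NEP) *solves* ($N\omega(\varepsilon,LD^2/2)$-VI).

*Proof* For any deviation $y$ and any $t\in(0,1]$, the point $x_t$ is a deviation of the same player. By (5),

$$-\varepsilon\le\varphi(t)-\varphi(0)=\int_0^tg(s)\,ds\le t\,g(0)+\frac{LD^2t^2}{2}.$$

Dividing by $t$ and optimizing gives $F(\bar x)^T(y-\bar x)\ge-\omega(\varepsilon,LD^2/2)$. For $x\in X$, add these inequalities over the $N$ deviations $y=(x^\nu,\bar x^{-\nu})$. □

**Remark 2** Propositions 3.2(i) and 3.3(i) of Bigi et al. (2023) state the accuracies $2D_X\sqrt{L\varepsilon}$ and $2ND\sqrt{L\varepsilon}$, the latter for convex players. Since $\omega$ is nondecreasing in $K$, the last two propositions recover them for $\varepsilon\le LD_X^2$ and $\varepsilon\le LD^2$, respectively. Neither original bound holds for all $\varepsilon$, as Example 2 below shows.

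The remaining relations are Propositions 3.1, 3.2(ii), 3.3(ii) and 3.4 of Bigi et al. (2023), who attribute the links between VI and NM to Lampariello et al. (2022). We include their arguments, which are unchanged in substance.

**Proposition 3.5** (direct relations) *For $\bar x\in X$, the following implications hold.*

(i) (ε-NM) *implies* ($(D_X+\overline F_X)\varepsilon$-VI) *if $X$ is bounded.*

(ii) (ε-VI) *implies* ($\sqrt\varepsilon$-NM).

(iii) (ε-VI) *implies* (ε-MVI) *if $F$ is monotone.*

(iv) (ε-VI) *implies* (ε-NEP) *if $F$ is as in* (1) *and each $\theta_\nu$ is convex in $x^\nu$.*

(v) (ε-NEP) *implies* (ε-MVI) *if $F$ is as in* (1), *$N=1$ and $\theta_1$ is convex.*

*Proof* (i) By (6), for every $x\in X$,

$$F(\bar x)^T(\bar x-x)=F(\bar x)^T(\bar x-z)+F(\bar x)^T(z-x)\le(\overline F_X+D_X)\,r.$$

(ii) By (6), $r^2\le F(\bar x)^T(\bar x-z)\le\varepsilon$.

(iii) Monotonicity gives $g(1)\ge g(0)\ge-\varepsilon$ for every $y\in X$.

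(iv) and (v) Convexity gives $g(0)\le\varphi(1)-\varphi(0)\le g(1)$ along every deviation. The first inequality proves (iv). The second proves (v), because every $y\in X$ is a deviation when $N=1$. □

Theorem 3.1 uses (4) at a single value of $t$. Integrating (4) instead gives a bound that does not require (3).

**Proposition 3.6** (inexact MVI $\xrightarrow{\text{Lips, bound}}$ inexact NEP) *Let $F$ be as in* (1) *and $L$-Lipschitz on the bounded set $X$, and let $0<\varepsilon\le LD^2$. Every solution to* (ε-MVI) *solves* (δ-NEP), *where*

$$\delta\triangleq\frac\varepsilon2\Big(3+\log\frac{LD^2}{\varepsilon}\Big).$$

*Proof* Fix a deviation and let $s=\sqrt{\varepsilon/(LD^2)}\in(0,1]$. By (4) and (5), we have $-g(t)\le\varepsilon/s+LD^2(s-t)$ on $[0,s]$, and $-g(t)\le\varepsilon/t$ on $[s,1]$. Hence

$$\varphi(0)-\varphi(1)=-\int_0^1g(t)\,dt\le\varepsilon+\frac{LD^2s^2}{2}+\varepsilon\log\frac1s=\delta.\qquad\square$$

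We close with three examples. In each of them $N=n=1$, $F=\theta'$ and $\bar x=0$.

1. [Assumption (3) is strictly weaker than the original one] Let $\theta(x)=-e^x$ on $X=(-\infty,0]$. By concavity, (3) holds with $\lambda=1$. For $y=-R<0$, equality in (3) forces
$$\lambda=\frac1R\log\frac{R}{1-e^{-R}},$$
which tends to $0$ as $R\to\infty$.

2. [A restriction on ε is needed in Remark 2] Let $\theta(x)=x^2/2-10x$ on $X=[0,1]$, so that $L=D=D_X=1$. Then $\bar x$ solves (9-MVI) and (9.5-NEP). It solves ($\varepsilon'$-VI) only for $\varepsilon'\ge10$, whereas $2\sqrt9$ and $2\sqrt{9.5}$ are both less than $7$.

3. [Proposition 3.6 is sharp] Let $X=[0,1]$, $0<\varepsilon\le1$ and
$$\theta'(x)=\begin{cases}x-2\sqrt\varepsilon&\text{if }x\le\sqrt\varepsilon,\\-\varepsilon/x&\text{if }x\ge\sqrt\varepsilon.\end{cases}$$
This derivative is nondecreasing and 1-Lipschitz. Moreover, $x\theta'(x)\ge-\varepsilon$ on $X$, so $\bar x$ solves (ε-MVI). Integration gives
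$$\theta(0)-\theta(1)=\frac\varepsilon2\Big(3+\log\frac1\varepsilon\Big)=\delta.$$
Thus, even for convex costs, there is no bound $c\,\varepsilon$ with $c$ depending only on $L$ and $D$.

## 4 Conclusions

Along a unilateral deviation, the inexact Minty inequality says that $t\varphi'(t)\ge-\varepsilon$. Evaluating this at a mean-value point gives the theorem of Bigi et al. (2023), and evaluating it at $t=1/2$ gives their result on quadratic games. For Lipschitz operators on bounded sets, integrating it gives a sharp bound of order $\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$. In that setting, the role of the mean-value assumption is to remove a logarithm. Since the arguments involve only feasible segments, games with shared convex constraints are a natural next case.

## References

Bayraktar E, Ekren I, Vy L, Zhang Z (2026) Kullback-Leibler Mirror-Prox for measure-valued variational inequalities and mean-field equilibria. arXiv:2608.10293

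Bigi G, Lampariello L, Sagratella S, Sasso VG (2023) Approximate variational inequalities and equilibria. Comput Manag Sci 20:43

Calderón C, Cotrina J (2023) The generalized Nash game proposed by Rosen. arXiv:2307.03532

Cavazzuti E, Pappalardo M, Passacantando M (2002) Nash equilibria, variational inequalities, and dynamical systems. J Optim Theory Appl 114(3):491–506

Crespi GP, Ginchev I, Rocca M (2004) Minty variational inequalities, increase-along-rays property and optimization. J Optim Theory Appl 123(3):479–496

Hiriart-Urruty J-B (2021) Sensitivity of the "intermediate point" in the mean value theorem: an approach via the Legendre-Fenchel transformation. ESAIM Proc Surv 71:114

Huang K, Zhang S (2023) Beyond monotone variational inequalities: solution methods and iteration complexities. arXiv:2304.04153

Lampariello L, Priori G, Sagratella S (2022) On the solution of monotone nested variational inequalities. Math Methods Oper Res

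Lignola MB, Morgan J (1994) Approximate solutions to variational inequalities and applications. Le Matematiche 49(2):281–293

Lignola MB, Morgan J (2026) Approximations in multi-leader-multi-follower games via variational inequalities. CSEF Working Paper 772

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29(3):341–346
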